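# Optimal Unfolding of Density Ratios by Iterated Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator provides pairs of latent and observed variables, while an experiment provides only observed ones. Learning the ratio of the two latent densities is called unfolding in physics and target shift estimation in machine learning. The OmniFold algorithm does this by alternately training two classifiers on the same samples, round after round. We prove what are, to our knowledge, the first error bounds for this algorithm. With kernel logistic classifiers and a suitable fixed regularization, it converges from the raw simulation, and early stopping attains the minimax rate in both sample sizes. The detector response is unknown, and the simulation need not be close to the truth. A balancing principle selects the number of rounds without knowledge of the regularity of the ratio or the degree of ill-posedness.

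## 1 Introduction

### 1.1 Problem

Let $Q$ be the law of a pair $(X,Y)$, with $X$ in the torus $\mathbb T^d$ and $Y$ in a measurable space. Let
$$P(dx,dy)=\beta(x)\,Q(dx,dy)$$
be a second probability measure. The two measures share the conditional law of $Y$ given $X$, called the *response*. Neither measure is known.

We observe $n$ independent copies of $Y$ under $P$ and, independently, $m$ independent copies of $(X,Y)$ under $Q$. Write $\hat P,\hat Q$ for the empirical measures and $N=\min\{n,m\}$. The task is to learn $\beta$, although no latent variable from $P$ is ever seen.

OmniFold (Andreassen et al., 2020) starts from the weight $\hat\nu_1=1$. In each round, one classifier separates the data from the weighted simulation, and a second transfers the resulting correction to the latent space. With the loss $\ell(z)=\log(1+e^{-z})$ and reproducing kernel Hilbert spaces (RKHSs) $\mathcal G,\mathcal H$, a round is
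$$
\begin{aligned}
u_t&=\operatorname*{argmin}_{u\in\mathcal G}\ \hat P[\ell(u(Y))]+\hat Q[\hat\nu_t(X)\,\ell(-u(Y))]+\tfrac\lambda2\|u\|_{\mathcal G}^2,\\
h_t&=\operatorname*{argmin}_{h\in\mathcal H}\ \hat Q\big[\hat\nu_t(X)\{e^{u_t(Y)}\ell(h(X))+\ell(-h(X))\}\big]+\tfrac\mu2\|h\|_{\mathcal H}^2,\\
\hat\nu_{t+1}&=\hat\nu_t\,e^{h_t}.
\end{aligned}\tag{1}
$$

The usual justification is that, with infinite samples and Bayes classifiers, a round is a step of the EM algorithm. This leaves open whether the implemented method is consistent, how fast it converges, and when to stop it. The equation for $\beta$ is ill-posed, so classifier errors are not damped by a contraction. They are also dependent across rounds, because the samples are reused.

### 1.2 Results

We keep $\lambda$ and $\mu$ fixed as the samples grow. The individual classifiers are therefore not consistent in general.

Proposition 1 shows that the iteration with exact expectations nevertheless converges at a polynomial rate. The function $\log\beta$ may lie in a Sobolev ball of any radius, provided $\lambda$ is large and $\mu$ is small enough for that radius.

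Theorem 1 bounds the finite-sample error in each of the first $N/\log^8N$ rounds. For regularity $s$ in a range set by the kernels, and degree of ill-posedness $a$, a suitable round satisfies, with high probability,
$$\|\hat\nu_t-\beta\|_{L^2}\le C\,N^{-s/(2s+2a+d)}.\tag{2}$$
The exponent does not involve the dimension of $Y$. By Proposition 2, no estimator has a better rate, whichever sample is the smaller.

Theorem 2 attains (2), without a logarithmic loss, by a stopping rule that uses neither $s$ nor $a$.

### 1.3 Related Work

Andreassen et al. (2020) identify the idealized algorithm with EM, and Zhu et al. (2024) extend this identification to nuisance parameters. Neither work bounds the error with trained classifiers.

For a known response, EM is the Richardson–Lucy iteration. Its monotonicity and the convergence of its residuals under noise are treated by Resmerita et al. (2007) and surveyed by Clason et al. (2018). Burger et al. (2019) obtain rates for the related entropic Landweber method. Section 5.3 adapts their dual-variable argument.

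Zhang et al. (2013) formulate target shift as a linear equation between kernel mean embeddings, and Liu and Guo (2026) derive rates for a regularized kernel estimator of the ratio. Rates of the form (2) are familiar for linear estimators in inverse problems with an estimated operator (Chen and Reiß, 2011). These analyses do not apply to the nonlinear iteration (1).

We measure errors in the norm of the regularized Hessian at the target, as Marteau-Ferey et al. (2019) do for logistic-type losses and Zellinger et al. (2023) do for directly observed density ratios. The expansion around a linear iteration follows Hanke et al. (1995). That weak learners can reach optimal rates by early stopping was shown for regression by Bühlmann and Yu (2003). The stopping rule is a version of the principle of Lepskii (1991).

## 2 Notation and Auxiliaries

### 2.1 Assumptions

Write $\|\varphi\|_\sigma^2=\sum_k\langle k\rangle^{2\sigma}|\varphi_k|^2$ for the norm of $H^\sigma(\mathbb T^d)$. Here $\varphi_k$ are the Fourier coefficients and $\langle k\rangle^2=1+|k|^2$. Unmarked norms are those of $\mathcal G$ or operator norms. The kernel sections of $\mathcal G$ and $\mathcal H$ are $G_y$ and $H_x$.

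**Assumption 1 (spaces).** Under $Q$, the variable $X$ has a smooth positive density $q$. We have $\mathcal H=H^b$ with $b>d/2$. The space $\mathcal G$ is separable, has a bounded measurable kernel, contains the constants, and satisfies $\|gg'\|\le C\|g\|\|g'\|$.

Put $(\varphi,\psi)=Q[\varphi(X)\psi(X)]$ and define $\Lambda$ by $\langle\varphi,\psi\rangle_b=(\Lambda\varphi,\psi)$. It is an isomorphism $H^{\sigma+2b}\to H^\sigma$ for every $\sigma$. Define
$$T\varphi=Q[\varphi(X)G_Y],\qquad Kg(x)=\mathbb E_Q[g(Y)\mid X=x].$$
Then $\langle T\varphi,g\rangle=(\varphi,Kg)$, so the adjoint of $T:\mathcal H\to\mathcal G$ is $T^*=\Lambda^{-1}K$.

**Assumption 2 (link condition).** For some $\alpha\in[b,\bar\alpha]$ and all $\varphi\in L^2$,
$$C^{-1}\|\varphi\|_{-\alpha}\le\|T\varphi\|\le C\|\varphi\|_{-\alpha}.$$
Equivalently, $K:\mathcal G\to H^\alpha$ is bounded and has a bounded right inverse.

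**Assumption 3 (regularity).** $\|\log\beta\|_s\le L$ for some $s\in(b,\alpha+2b]$.

The last assumption is used only to sharpen the variance.

**Assumption 4 (ill-posedness).** For some $a\in[0,\alpha]$ and all $g\in\mathcal G$, $\|g\|_{L^2(Q)}\le C\|Kg\|_a$. We put $\omega=\alpha-a$.

**Example 1.** Let $Y=\Phi(X+\varepsilon)$, where $\Phi:\mathbb T^d\to\mathbb T^D$ is an unknown smooth embedding. The noise $\varepsilon$ is independent of $X$, and its unknown law has Fourier coefficients of modulus $\asymp\langle k\rangle^{-a}$. Take $\mathcal G=H^{b+(D-d)/2}(\mathbb T^D)$.

By the trace theorem, $g\mapsto g\circ\Phi$ maps $\mathcal G$ onto $H^b$. Convolution with the noise is an isomorphism $H^\sigma\to H^{\sigma+a}$. Hence Assumptions 2 and 4 hold with $\alpha=a+b$. In particular, $\omega=b$ is known to the user.

A constant is *structural* if it depends only on $d,b,\bar\alpha,L,q,\mathcal G$ and the constants $C$ above. Unless stated otherwise, the constants in $\lesssim$ may also depend on $s,\alpha,a,\lambda,\mu$, but not on the round or the sample sizes.

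### 2.2 Standard Tools

**Lemma 1 (Sobolev calculus; Runst and Sickel, 1996).**

1. If $\sigma>d/2$ and $|\sigma'|\le\sigma$, then $\|\varphi\|_\infty\lesssim\|\varphi\|_\sigma$ and $\|\varphi\psi\|_{\sigma'}\lesssim\|\varphi\|_\sigma\|\psi\|_{\sigma'}$.
2. Let $f$ be smooth with $f(0)=0$, let $\sigma\ge0$, and let $\varphi$ be bounded and possibly vector-valued. Then $\|f(\varphi)\|_\sigma\lesssim\|\varphi\|_\sigma$. If also $f'(0)=0$, then $\|f(\varphi)\|_\sigma\lesssim\|\varphi\|_\infty\|\varphi\|_\sigma$. The constants depend on $f$ and on a bound for $\|\varphi\|_\infty$.
3. Composition with a smooth function is Lipschitz on bounded subsets of $H^b$.

**Lemma 2 (Talagrand's inequality; Klein and Rio, 2005).** Let $Z$ be a sum of independent centered vectors of norm at most $\varsigma$ in a separable Hilbert space. With probability at least $1-e^{-x}$,
$$\|Z\|\le C\Big[(\mathbb E\|Z\|^2)^{1/2}+\Big(x\sup_{\|\psi\|\le1}\mathbb E\langle Z,\psi\rangle^2\Big)^{1/2}+\varsigma x\Big],$$
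where $C$ is universal.

## 3 Error Rates under Regularity and Ill-Posedness

### 3.1 Convergence with Exact Expectations

Put $\hat y=\hat P[G_Y]$ and $\hat T\varphi=\hat Q[\varphi(X)G_Y]$. The analysis rests on an exact identity: a round of (1) is a gradient step for the equation $\hat T\nu=\hat y$, with a variable preconditioner on each side.

**Lemma 3.** Let Assumption 1 hold, fix $\bar m\ge1$, and let $\lambda$ be large enough in terms of $\bar m$ and $\mathcal G$. Consider any probability measures $\hat P,\hat Q$ and any positive $\nu\in\mathcal H$ with $\hat Q[\nu]\le\bar m$. A round started at $\nu$ satisfies
$$e^u-1=W\rho,\qquad \nu e^h=\nu+U\hat T^*W\rho,\qquad\text{where }\rho=\hat y-\hat T\nu .$$
The operators $W$ and $U$ belonging to two such inputs satisfy
$$
\begin{aligned}
\|W-W'\|&\le C\lambda^{-2}\big(\|\hat y-\hat y'\|+\|\rho-\rho'\|\big),\\
\|U-U'\|&\le C'\big(\|\hat y-\hat y'\|+\|\hat T-\hat T'\|+\|\nu-\nu'\|_b\big).
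\end{aligned}
$$
Here $C$ depends only on $\bar m$ and $\mathcal G$, while $C'$ also depends on $\mathcal H,\lambda,\mu$ and a bound for $\|\nu\|_b,\|\nu'\|_b$. At the input $(P,Q,\beta)$ the operators are
$$W_0=(2\lambda+P[G_Y\otimes G_Y])^{-1},\qquad U_0=\beta(2\mu\Lambda+\beta)^{-1}\beta\Lambda .$$

Let $\nu_t$ denote the iterates of (1) with $P,Q$ in place of $\hat P,\hat Q$. The frequency resolved after $t$ rounds is
$$M_t=t^{1/(2\alpha+2b)}.$$

**Proposition 1.** Let Assumptions 1–3 hold. There is a structural $\lambda_0$ and, for each $\lambda\ge\lambda_0$, a number $\mu_0>0$ depending only on $\lambda$ and structural constants, such that for every $\mu\in(0,\mu_0]$,
$$\|\nu_t-\beta\|_\sigma\lesssim M_t^{\sigma-s}\qquad(t\ge1,\ -\alpha\le\sigma\le s).$$

From now on, $\lambda$ and $\mu$ are fixed in this range.

### 3.2 Finite Samples with A Priori Stopping

Let $t_N=\lfloor N/\log^8N\rfloor$.

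**Theorem 1.** Let Assumptions 1–3 hold and let $N$ be large enough. With probability at least $1-1/N$, for all $t\le t_N$,
$$\|\hat\nu_t-\beta\|_0\le CM_t^{-s}+C_0\mathcal V_t+C\,\frac{M_t^{2\alpha+b}\log^3N}{N},\tag{3}$$
where $\mathcal V_t=M_t^\alpha\sqrt{(\log N)/N}$. If Assumption 4 also holds, one may take
$$\mathcal V_t=M_t^{a}\sqrt{(M_t^d+\log N)/N}.$$
The constant $C_0$ depends only on $\lambda,\mu$ and structural constants.

**Remark 1.** Without Assumption 4, balancing the first two terms gives the rate $((\log N)/N)^{s/(2s+2\alpha)}$. With Assumption 4, suppose in addition that
$$s>b+2\omega-d.\tag{4}$$
The choice $M_t\asymp N^{1/(2s+2a+d)}$ then has $t\le t_N$ and makes the last term of (3) negligible, which gives (2). In Example 1 the admissible range is $3b-d<s\le3b+a$. Every $s>d/2$ lies in this range for some $b>d/2$.

**Proposition 2.** Take Example 1 with $q=1$, $D=d$ and $\Phi=\mathrm{id}$, and with a noise law that dominates a positive multiple of Lebesgue measure. Consider all pairs $(Q,\beta)$ that satisfy Assumptions 1–4 with the same spaces and exponents, and with twice the constants of this example in Assumptions 2 and 4. There is $c>0$ such that, for large $N$, every estimator $\hat\beta$ satisfies
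$$\sup_{(Q,\beta)}\ \Pr\big(\|\hat\beta-\beta\|_0\ge cN^{-s/(2s+2a+d)}\big)\ge c.$$

## 4 Balancing Principle with Estimated Resolution

The round chosen in Remark 1 depends on $s$. The noise level in (3) is unknown too, because $M_t$ depends on $\alpha$. We estimate $M_t$ from the simulation by a generalized eigenvalue:
$$\hat M_t^{-b}=\sup\big\{\|\varphi\|_0:\ \|\varphi\|_b^2+t\|\hat T\varphi\|^2\le1\big\}.$$
Then we set
$$\hat\Sigma_t=\hat M_t^{-b}\Big(\hat M_t^{d/2-\omega}\sqrt{t/N}+\frac{t\log^4N}{N}\Big)$$
and stop at
$$\hat t=\min\big\{t\le t_N:\ \|\hat\nu_t-\hat\nu_{t'}\|_0\le\kappa\hat\Sigma_{t'}\ \text{ for all }t'\in[t,t_N]\big\}.$$

**Theorem 2.** Let Assumptions 1–4 and (4) hold. There is $\kappa_0$, depending only on $\lambda,\mu$ and structural constants, such that for fixed $\kappa\ge\kappa_0$ and large $N$, with probability at least $1-1/N$,
$$\|\hat\nu_{\hat t}-\beta\|_0\lesssim\kappa\,N^{-s/(2s+2a+d)}.$$

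**Remark 2.** The admissible values of $\lambda,\mu,\kappa$ require bounds on the structural constants, but they do not depend on $s$, $\alpha$, $n$ or $m$. In Example 1, one choice therefore works for all admissible $s$ and all $a\le\bar\alpha-b$.

## 5 Verification of Details

### 5.1 Proof of Lemma 3

Let $\psi(z)=\tanh(z/2)/z$ and $\chi(z)=(e^z-1)/z$, and let $\mathsf M_f$ denote multiplication by $f$. The optimality condition for $u$ is
$$2\lambda u=\rho-(\hat P+\nu\hat Q)[\tanh(u/2)\,G_Y].\tag{5}$$
Hence $e^u-1=W\rho$ with
$$W=\mathsf M_{\chi(u)}\big(2\lambda+(\hat P+\nu\hat Q)[\psi(u)\,G_Y\otimes G_Y]\big)^{-1}.$$
Since $\psi>0$, we have $\|u\|\le\|\rho\|/(2\lambda)\le C/\lambda$. For large $\lambda$, the power series of $\psi(u)$ and $\chi(u)$ therefore converge in the algebra $\mathcal G$ and are Lipschitz in $u$.

On $\mathcal G$, the measure $\hat P+\nu\hat Q$ acts as $\langle2\hat y-\rho,\cdot\rangle$. Subtracting two instances of (5) gives
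$$\|u-u'\|\le C\lambda^{-1}(\|\hat y-\hat y'\|+\|\rho-\rho'\|).$$
The resolvent identity now gives the bound for $W-W'$.

With $f=\nu/(1+e^h)$, the optimality condition for $h$ is
$$\mu h=\hat Q[f\,(e^u-e^h)\,H_X].\tag{6}$$
Insert $e^u-e^h=W\rho-\chi(h)h$ and use $\mathsf M_f^*H_x=f(x)H_x$. This gives the claimed identity with
$$U=\mathsf M_{\nu\chi(h)}\big(\mu+\hat Q[f\chi(h)\,H_X\otimes H_X]\big)^{-1}\mathsf M_f^*.$$
The right side of (6) equals $\mathsf M_f^*\hat T^*e^u-\mathsf M_{fe^h}^*\hat T^*1$. By $\mu$-strong convexity and Lemma 1, $h$ is bounded and Lipschitz in $(\nu,u,\hat T)$. On $\mathcal H$ we have $\hat Q[\varphi]=\langle\hat T\varphi,1\rangle$, so all three factors of $U$ are bounded and Lipschitz.

At $(P,Q,\beta)$ we have $u=0$ and $h=0$. The formulas for $W_0$ and $U_0$ follow, using $\mathsf M_\beta^*=\Lambda^{-1}\beta\Lambda$. ∎

### 5.2 One Round with Exact Expectations

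Write
$$e_t=\nu_t-\beta,\qquad v_t=\log(\nu_t/\beta),\qquad \rho_t=-Te_t,\qquad E_t=\|\rho_t\|^2.$$
Let $D(v)=(\beta,e^v-1-v)$, and put
$$D_t=D(v_t),\qquad V_t=D_t+\mu\|v_t\|_b^2,\qquad \Gamma_t^2=(\nu_t,h_t^2)+\mu\|h_t\|_b^2 .$$
We have $D_1\le\bar D$ for a structural $\bar D$, and $Q[\nu_t]\le2D_t+2$. We apply Lemma 3 with $\bar m=2\bar D+5$.

Consider a round with $D_t\le\bar D+1$ and $\|v_t\|_\infty\le\bar v$, let $\mu\le1$, and drop the index $t$. **In Sections 5.2 and 5.3, constants do not depend on $\mu$, and dependence on $\bar v$ is marked by a subscript.**

Put $g=e^u-1$ and $z=Kg$. The Bayes classifier of the second step is $h^\circ=\log(1+z)$. It minimizes the unpenalized risk, so $\|h\|_b\le\|h^\circ\|_b$. For large $\lambda$, Lemma 3 and Assumption 2 give, with structural $C$,
$$\|g-W_0\rho\|+\|h^\circ-z\|_\alpha\le\frac{CE}{\lambda^2},\qquad \langle\rho,g\rangle\ge\frac{E}{3\lambda},\qquad \|h\|_b\le\|h^\circ\|_\alpha\le\frac{C\sqrt E}{\lambda}.\tag{7}$$
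Since $E$ is bounded, the choice of $\lambda_0$ makes $h$ and $h^\circ$ as small as needed. The logistic loss is strongly convex on $[-1,1]$, so comparing the objective at $h$ and $h^\circ$ gives
$$\|h-h^\circ\|_0\le C_{\bar v}\sqrt\mu\,\|h^\circ\|_b.\tag{8}$$
Condition (6) becomes
$$z=e^h-1+\mu(1+e^h)\nu^{-1}\Lambda h.\tag{9}$$

*Decrease of $V_t$.* By (9),
$$
\begin{aligned}
D_{t+1}-D_t&=-(\beta-\nu,e^h-1)+(\beta,e^h-1-h)\\
&=-\langle\rho,g\rangle+\mu\langle h,(1+e^h)(e^{-v}-1)\rangle_b+O(E/\lambda^2).
\end{aligned}
$$
Add $2\mu\langle h,v\rangle_b+\mu\|h\|_b^2$, and note that
$$(1+e^h)(e^{-v}-1)+2v=2(e^{-v}-1+v)+(e^h-1)(e^{-v}-1).$$
Lemma 1 and (7) yield
$$V_{t+1}\le V_t-\frac{E_t}{4\lambda}+C_{\bar v}\,\mu\|h_t\|_b\|v_t\|_b\big(\|v_t\|_\infty+\|h_t\|_b\big).\tag{10}$$

*Decrease of the residual.* Let $\Delta=\nu(e^h-1)$ and $\Psi_t=\langle\rho_t,W_0\rho_t\rangle$. By (9),
$$\langle g,T\Delta\rangle=(\nu,(e^h-1)^2)+\mu\langle h,e^{2h}-1\rangle_b\ge\Gamma^2/2 .$$
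Also $\|T\Delta\|\le C\,Q[|\Delta|]\le C\Gamma$. Expanding $\rho_{t+1}=\rho_t-T\Delta$ gives
$$\Psi_{t+1}\le\Psi_t-\Gamma^2+CE\Gamma+C\Gamma^2/\lambda.$$
We now fix $\lambda\ge\lambda_0$ and let constants depend on it. Then $\Psi_t\asymp E_t$ and
$$\Psi_{t+1}\le(1+CE_t)\Psi_t-\Gamma_t^2/2.$$

Suppose this holds in all rounds before $t$, and that $\sum_{i<t}E_i\lesssim1$. Then $E_j+\sum_{\tau\le i<j}\Gamma_i^2\lesssim E_\tau$ for $\tau\le j\le t$. Averaging over $\tau$ and using Cauchy–Schwarz, we get, for every power of two $p$ with $2\le p\le t$,
$$E_t\lesssim\frac1t,\qquad \sum_{p\le i<\min\{2p,t\}}\Big(\Gamma_i+\sqrt{E_i/p}\Big)\lesssim\Big(\sum_{p/2\le i<p}E_i\Big)^{1/2}.\tag{11}$$

### 5.3 Global Boundedness

**Lemma 4.** If $\mu\le\mu_0$, then $D_t\le\bar D+1$ and $\|v_t\|_b\lesssim\log^3(1/\mu)$ for all $t$, and $\sum_tE_t\lesssim1$.

*Proof.* Put $A=\log^2(1/\mu)$ and $\eta^2=\mu A^3$. Let $t_\mu$ be the largest power of two not exceeding $\eta^{-2\alpha/b}$. We choose $\bar v\ge1$ below, independently of $\mu$, and then take $\mu$ small.

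**Rounds up to $t_\mu$.** Let $\pi_t=\sum_{i<t}\|h_i^\circ\|_b$. We prove by induction that
$$D_t\le\bar D+1,\qquad\|v_t\|_\infty\le\bar v,\qquad\pi_t\le A.\tag{12}$$
Assume (12) before round $t$, where $2\le t\le t_\mu$. By (7), $\pi_t\le A+1$, so $\|v_i\|_b\lesssim A$ for $i\le t$. Summing (10) gives
$$D_j+\frac1{4\lambda}\sum_{\tau\le i<j}E_i\le D_\tau+C_{\bar v}\mu A^2\le D_\tau+\eta^2\qquad(\tau\le j\le t).\tag{13}$$
This proves the first part of (12) and makes (11) available.

For the second part, let $\vartheta_j=\sum_{i<j}(h_i-h_i^\circ)$. By (8), $\|\vartheta_j\|_0\le\eta$. Since $\|\vartheta_j\|_b\lesssim A$, interpolation gives $\|\vartheta_j\|_\infty\le1$.

By (7) and Assumption 2, $h_i^\circ=K(W_0\rho_i+o_i)$ with $\|o_i\|\lesssim E_i$. Hence
$$\log\nu_i=Kw_i+\vartheta_i,\qquad w_1=0,\qquad w_{i+1}=w_i+W_0\rho_i+o_i.$$
Let $M=t^{1/(2\alpha)}$, so that $\eta\le M^{-b}$. Let $\Pi$ be the Fourier projection onto $|k|\le M$, and choose $w^*$ with $Kw^*=\Pi\log\beta$ and $\|w^*\|\lesssim M^{\alpha-b}$. Then
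$$K(w_i-w^*)=v_i-\zeta_i,\qquad \zeta_i=\vartheta_i-(I-\Pi)\log\beta,$$
with $\|\zeta_i\|_\infty\lesssim1$ and $\|\zeta_i\|_0\lesssim M^{-b}$. By convexity of $D$,
$$\langle\rho_i,w_i-w^*\rangle=(\beta-\nu_i,v_i-\zeta_i)\le D(\zeta_i)-D_i\le CM^{-2b}-D_i.$$
Thus $\varpi_i=\|W_0^{-1/2}(w_i-w^*)\|^2$ satisfies
$$\varpi_{i+1}\le\varpi_i-2D_i+CM^{-2b}+CE_i(1+\varpi_i).$$
Gronwall's inequality gives $\varpi_t+\sum_{i<t}D_i\lesssim M^{2\alpha-2b}$. Together with (13), this yields
$$D_t\lesssim M^{-2b}=t^{-b/\alpha}.\tag{14}$$

The function $\varphi=v_t-\zeta_t$ has $\|\varphi\|_\alpha\lesssim M^{\alpha-b}$, so $\|(I-\Pi)\varphi\|_\infty\lesssim M^{d/2-b}$. For the low frequencies, use $e^v-1-v\gtrsim\min\{v^2,|v|\}$. By (14), $\varphi$ is the sum of a function of $L^2$ norm $O(M^{-b})$ and one of $L^1$ norm $O(M^{-2b})$. Therefore
$$\|\Pi\varphi\|_\infty\lesssim M^{d/2-b}+M^{d-2b}\lesssim1.$$
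So $\|v_t\|_\infty$ is bounded by a constant independent of $\bar v$ and $\mu$. We choose $\bar v$ larger than this constant and than the structural bound on $\|v_1\|_\infty$.

For the third part, consider a dyadic block $p\le i<\min\{2p,t\}$, and now let $M=p^{1/(2\alpha)}$. Splitting frequencies at $M$ and using (7) and (8),
$$\|h_i^\circ\|_b\le C_{\bar v}M^b\Big(\Gamma_i+\sqrt\mu\,\|h_i^\circ\|_b+\sqrt{E_i/p}\Big).$$
The middle term is absorbed on the left, because $M^b\sqrt\mu\le A^{-3/2}$. By (11), (13) and (14) at round $p/2$, the block contributes at most $C_{\bar v}$ to $\pi_t$. Hence $\pi_t\le C_{\bar v}\log(1/\mu)\le A$, which closes the induction.

**Later rounds.** Put
$$J_t=V_t+\frac1{4\lambda}\sum_{t_\mu/2\le i<t}E_i.$$
By (13) and (14), $J_{t_\mu}\le C_1\eta^2$. We show by induction that $J_t\le(C_1+1)\eta^2$ and $\|v_t\|_\infty\le\bar v$ for $t\ge t_\mu$.

Suppose both bounds hold for $t_\mu\le i<t$. Then $\|v_i\|_b+\|e_i\|_b\lesssim A^{3/2}$, while $\|e_i\|_{-\alpha}\lesssim i^{-1/2}$ by (11). Interpolate into $H^{(d/2+b)/2}\subset L^\infty$ and use (7). For a structural $\gamma>0$, this gives
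$$\|v_i\|_\infty+\|h_i\|_b\lesssim A^{3/2}i^{-\gamma}.$$
The last term of (10) is therefore $O(\Gamma_i\,\eta A^{3/2}i^{-\gamma})$. By (11), the $\Gamma_i$ sum to $O(\eta)$ on each dyadic block. Consequently,
$$J_t\le C_1\eta^2+C\eta^2A^{3/2}t_\mu^{-\gamma}\le(C_1+1)\eta^2.$$
By (7), $\|v_t\|_\infty\le\bar v+1$, and the same interpolation improves this to $\bar v$. The bounds on $J_t$, together with (12) and (13), imply the lemma. ∎

### 5.4 Proof of Proposition 1

Constants may again depend on $\mu$.

**Linearization.** Equip $\mathcal H$ with the equivalent Hessian norm
$$|\varphi|^2=\langle U_0^{-1}\varphi,\varphi\rangle_b=(\beta,(\varphi/\beta)^2)+2\mu\|\varphi/\beta\|_b^2.$$
Let $S=W_0^{1/2}T$. Its adjoint for this norm is $S^*=U_0T^*W_0^{1/2}$. Since $\|T\varphi\|\le C\,Q[|\varphi|]\le C|\varphi|$ with structural $C$, we may assume $\|S\|\le1/2$. Put
$$B=S^*S,\qquad F_j=(I-B)^{j-1},\qquad \mathsf J=U_0\Lambda^{-1}.$$
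The spectral theorem gives $\|B^\theta F_j\|\lesssim j^{-\theta}$ for $0\le\theta\le3/2$.

By Assumption 2, $B$ is injective and $\operatorname{ran}B^{1/2}=\operatorname{ran}S^*=\mathsf JH^\alpha$, with equivalent norms. Also $\mathcal H=\mathsf JH^{-b}$. Interpolation gives
$$|B^{-\theta}\mathsf J\psi|\asymp\|\psi\|_{-b+2\theta(\alpha+b)}\qquad(0\le\theta\le1/2),\tag{15}$$
with constants independent of $s$.

The operator $\mathsf J=\beta(2\mu\Lambda+\beta)^{-1}\beta$ is an isomorphism $H^{s-2b}\to H^s$. For the outer factors, use Lemma 1. For the middle factor, apply Lax–Milgram in $H^b$ and gain regularity from $2\mu\Lambda\varphi=\psi-\beta\varphi$. Therefore
$$|\varphi|_r:=|B^{-r}\varphi|\asymp\|\varphi\|_s,\qquad r=\frac{s-b}{2(\alpha+b)}\in(0,\tfrac12].$$

Define $R_t$ by $e_{t+1}=(I-B)e_t+R_t$, and put $R_0=e_1$. Then
$$e_t=\sum_{\tau=0}^{t-1}F_{t-\tau}R_\tau.\tag{16}$$

**Regularity of the remainders.** We show that $\sum_t|R_t|_r\lesssim1$. Fix $c\in(d/2,b)$ with $c\ge2b-s$. For $\sigma\in\{s,s-2b\}$,
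$$\|\varphi\psi\|_\sigma\lesssim\|\varphi\|_c\|\psi\|_\sigma+\|\varphi\|_s\|\psi\|_{\sigma-s+b}.\tag{17}$$
For $\sigma<0$, this is Lemma 1. For $\sigma\ge0$, it follows from Young's inequality and $\langle k+l\rangle^\sigma\lesssim\langle l\rangle^\sigma+\langle k\rangle^s\langle l\rangle^{\sigma-s}$.

Since $\beta h=\mathsf J(h+2\mu\beta^{-1}\Lambda h)$, equation (9) gives
$$
\begin{aligned}
\beta h+Be&=\mathsf J\big[1+h-e^h+\mu\beta^{-1}\big(2-(1+e^h)e^{-v}\big)\Lambda h+K(g-W_0\rho)\big],\\
R&=\beta\big(e^v\chi(h)-1\big)h+(\beta h+Be).
\end{aligned}
$$
By Lemma 4, (7), (11) and interpolation, $\|v_t\|_c+\|h_t\|_b\lesssim t^{-\gamma}$ for some $\gamma>0$. Using (17), Lemma 1 and $s-2b\le\alpha$, we obtain
$$|R_t|_r+\|\beta h_t+Be_t\|_s\lesssim\mathfrak r_t:=t^{-\gamma}\|h_t\|_s+|e_t|_r\|h_t\|_b+E_t.$$
These quantities are uniformly bounded over any fixed number of rounds. Indeed, if $\nu\in H^s$ and $h\in H^\sigma$ with $\sigma\ge b$, then (9) gives $h\in H^{\min\{\sigma,s,\alpha\}+2b}$. Iterating gives $h\in H^s$.

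Let $p$ be a power of two and $p\le t\le2p$. Restart (16) at $p$ and use $\|BF_j\|\lesssim1/j$. This gives
$$\sum_{p\le\tau<t}\|h_\tau\|_s\lesssim\log(2p)\Big(|e_p|_r+\sum_{p\le\tau<t}\mathfrak r_\tau\Big).$$
For $p$ above a constant, we can absorb the last sum and obtain
$$\sum_{p\le\tau<t}\mathfrak r_\tau\lesssim p^{-\gamma/2}|e_p|_r+\sum_{p\le\tau<t}\big(|e_\tau|_r\|h_\tau\|_b+E_\tau\big).\tag{18}$$
Let $\epsilon_p^2=\sum_{p/2\le i<2p}E_i$. By (11), the $\|h_\tau\|_b$ sum to $O(\epsilon_p)$ on the block. Since $|e_t|_r\le|e_p|_r+C\sum_{p\le\tau<t}\mathfrak r_\tau$, Gronwall's inequality yields
$$1+|e_t|_r\le(1+|e_p|_r)\exp\big(C(p^{-\gamma/2}+\epsilon_p)\big).\tag{19}$$

We use (19) twice. First, $\sum_p\epsilon_p^2\lesssim1$, so $|e_t|_r\lesssim\exp(C\sqrt{\log t})$. Interpolation with $\|e_t\|_{-\alpha}\lesssim t^{-1/2}$ gives $\|e_t\|_b\lesssim t^{-\gamma'}$ for some $\gamma'\in(0,1/2]$.

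Summing (10) over $p/2\le i<2p$ now gives $\epsilon_p\lesssim p^{-\gamma'}$. The exponents in (19) are thus summable over dyadic $p$. With (18), we conclude that
$$\sup_t|e_t|_r+\sum_{t\ge0}|R_t|_r\lesssim1.\tag{20}$$

**Decay.** By Lemma 3,
$$R_t=(U-U_0)T^*W_0\rho_t+UT^*(W-W_0)\rho_t.\tag{21}$$
Hence $|R_t|\lesssim|e_t||Be_t|+\|Se_t\|^2\lesssim|e_t||Be_t|$.

Let $\mathbf e_t=(e_t,\sqrt t\,Se_t,tBe_t)$, normed by the sum of the norms of its components. In (16), use (20) for $\tau<t/2$ and the last bound for $\tau\ge t/2$. Then $y_t=t^r\|\mathbf e_t\|$ satisfies
$$y_t\lesssim1+\sum_{t/2\le\tau<t}\frac{\tau^{-\gamma'}}{t-\tau}\,y_\tau.$$
The sum of the coefficients is bounded and tends to zero, so $y_t$ is bounded by induction. Thus
$$\|\mathbf e_t\|\lesssim t^{-r},\qquad|R_t|\lesssim(1+t)^{-1-2r}.\tag{22}$$
In particular, $\|e_t\|_{-\alpha}\lesssim M_t^{-\alpha-s}$. Interpolation with (20) completes the proof. ∎

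### 5.5 Proof of Theorem 1

Apply Lemma 2 in $\mathcal G$ and in the space of Hilbert–Schmidt operators. With probability at least $1-1/(2N)$,
$$\delta:=\|\hat y-T\beta\|+\|\hat T-T\|\lesssim\sqrt{(\log N)/N}.$$
Steps 1–3 are deterministic on this event, which is why the reuse of samples does no harm. Put
$$\hat S=W_0^{1/2}\hat T,\qquad \xi=W_0^{1/2}(\hat y-\hat T\beta),\qquad \hat e_t=\hat\nu_t-\beta,$$
and define $\hat B,\hat F_j$ from $\hat S$. For large $N$ we have $\|\hat S\|\le1$, $\|\xi\|\lesssim\delta$ and $\delta\sqrt{t_N}\le1$.

**Step 1: perturbation of the linear iteration.** We have
$$\hat F_j-F_j=-\sum_{i=1}^{j-1}\hat F_{j-i}\big[\hat S^*(\hat S-S)+(\hat S-S)^*S\big]F_i.$$
For $j\le N$, the spectral bounds give
$$\|\hat F_j-F_j\|\lesssim\delta\sqrt j,\qquad\|\hat S\hat F_j-SF_j\|\lesssim\delta\log N,\qquad\|\hat B\hat F_j-BF_j\|\lesssim\frac{\delta\log N}{\sqrt j}.\tag{23}$$
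The third bound follows from the second by writing $BF_j=(SF_i)^*SF_{i'}$ with $i+i'=j+1$ and $i,i'\ge j/2$. The first also holds with $S$ and $S^*$ interchanged.

**Step 2: stability.** Define $\hat R_t$ by $\hat e_{t+1}=(I-\hat B)\hat e_t+\hat S^*\xi+\hat R_t$, and put $\hat R_0=R_0$. Then
$$\hat e_t=\hat Z_t+\sum_{\tau=0}^{t-1}\hat F_{t-\tau}\hat R_\tau,\qquad\hat Z_t=\sum_{j=1}^{t-1}\hat F_j\hat S^*\xi.\tag{24}$$
Let
$$\hat{\mathbf e}_t=\big(\hat e_t,\ \sqrt t\,(\hat S\hat e_t-\xi),\ t\hat S^*(\hat S\hat e_t-\xi)\big),\qquad x_t=\|\hat{\mathbf e}_t-\mathbf e_t\|+\delta\sqrt t.$$
Suppose $x_\tau\le\log^{-2}N$ for $\tau<t$. Lemma 3 then applies in those rounds, and $\hat R_\tau$ has the form (21) with empirical operators. We have
$$\|\hat U-U\|\lesssim x_\tau,\qquad \|\hat W-W\|+\|\hat\rho_\tau-\rho_\tau\|\lesssim\frac{x_\tau}{\sqrt\tau},\qquad\|\hat T^*W_0\hat\rho_\tau-T^*W_0\rho_\tau\|_b\lesssim\frac{x_\tau}{\tau}.$$
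Subtracting the two instances of (21) and using (22) gives
$$|\hat R_\tau-R_\tau|\lesssim(\tau^{-r}+x_\tau)\,x_\tau/\tau.\tag{25}$$

Now compare (24) with (16). Since $\hat S\hat Z_t-\xi=-(I-\hat S\hat S^*)^{t-1}\xi$, the terms involving $\xi$ contribute $O(\delta\sqrt t)$ to $x_t$. By (22) and (23), the change of operators contributes at most a constant times
$$\delta t\log N\sum_{\tau<t}(t-\tau)^{-1/2}|R_\tau|\lesssim\delta\sqrt t\log N.$$
Consequently,
$$\frac{x_t}{\sqrt t}\lesssim\delta\log N+\sum_{1\le\tau<t}\frac{\sqrt{t/\tau}}{t-\tau}\,(\tau^{-r}+x_\tau)\,\frac{x_\tau}{\sqrt\tau}.$$
The coefficients sum to $O(t^{-r}\log(2t)+1/\log N)$. This is bounded, and it is small once $t$ and $N$ exceed a constant. Induction gives
$$x_t\lesssim(\log N)^{3/2}\sqrt{t/N}\qquad(t\le t_N).\tag{26}$$
The right side is $O(\log^{-5/2}N)$, so the hypothesis on $x_\tau$ is maintained.

**Step 3: isolating the linear noise.** Let $Z_t=\sum_{j<t}F_jS^*\xi$ and $|\varphi|_{(t)}=|\varphi|+\sqrt t\,\|S\varphi\|$. Replacing $S$ by $\hat S$ gives an equivalent norm. We claim that
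$$|\hat e_t-Z_t|_{(t)}\lesssim t^{-r}+\frac{t\log^3N}{N}.\tag{27}$$
By (24), there are three contributions.

- *The sum $\sum_\tau\hat F_{t-\tau}R_\tau$.* Cutting the spectrum of $B$ at $1/t$ gives $R_\tau=S^*w+\varphi$, with $\|w\|\le t^{1/2-r}|R_\tau|_r$ and $|\varphi|\le t^{-r}|R_\tau|_r$. Since $\delta\sqrt t\le1$, the same holds with $\hat S^*$, up to a constant. By (20), the terms with $\tau<t/2$ sum to $O(t^{-r})$. By (22), the others sum to $O(t^{-2r})$.
- *The sum $\sum_\tau\hat F_{t-\tau}(\hat R_\tau-R_\tau)$.* Use $|\hat F_j\varphi|_{(t)}\lesssim\sqrt{t/j}\,|\varphi|$ with (25) and (26). The result is $O\big(t^{-r}(\log N)^{5/2}\sqrt{t/N}+t(\log^3N)/N\big)$.
- *The difference $\hat Z_t-Z_t$.* By (23), $|\hat Z_t-Z_t|\lesssim\delta^2t\log N$ and $\|\hat S\hat Z_t-SZ_t\|\lesssim\delta^2\sqrt t$. Also $\|(\hat S-S)\hat Z_t\|\lesssim\delta^2\sqrt t$.

This proves (27). Splitting frequencies at $M_t$ gives
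$$\|\varphi\|_0\lesssim M_t^{-b}\|\varphi\|_b+M_t^\alpha\|\varphi\|_{-\alpha}\lesssim M_t^{-b}|\varphi|_{(t)}.\tag{28}$$
So (27) accounts for the first and last terms of (3). Moreover, $\|Z_t\|_0\lesssim M_t^\alpha\|\xi\|$, with a constant independent of $s$. This proves the first assertion.

**Step 4: the variance under Assumption 4.** For $\psi\in L^2$,
$$(Z_t,\psi)=\hat P[g]-\hat Q[\beta g],\qquad g=W_0T\sum_{j<t}F_j\mathsf J\psi.$$
The function $g$ is deterministic, and $Kg=\mathsf J^{-1}(I-F_t)\mathsf J\psi$. By (15) and $\|B^{-\theta}(I-F_t)\|\le t^\theta$,
$$N\,\mathbb E(Z_t,\psi)^2\lesssim\|g\|_{L^2(Q)}^2\lesssim\|Kg\|_a^2\lesssim M_t^{2a}\min\big\{\|\psi\|_0^2,\ M_t^{2b}\|\psi\|_{-b}^2\big\}.$$
Summing over the Fourier basis and using $2b>d$ gives $\mathbb E\|Z_t\|_0^2\lesssim M_t^{2a+d}/N$.

By (28), each independent centered summand of $Z_t$ has $L^2$ norm $O(M_t^\alpha/N)$. Apply Lemma 2 with $x=3\log N$ and take a union bound over $t\le t_N$. The term $M_t^\alpha(\log N)/N$ is absorbed by the last term of (3). No constant in this step depends on $s$. ∎

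### 5.6 Proof of Theorem 2

Work on the event constructed in Section 5.5. Since $\delta\sqrt t\le1$, we may replace $\hat T$ by $T$ in the definition of $\hat M_t$ at the cost of a constant. The first inequality in (28) gives $\hat M_t^{-b}\lesssim M_t^{-b}$. Testing with $\cos(2\pi\lceil M_t\rceil x_1)$ gives the reverse bound. Hence, with structural constants,
$$\hat\Sigma_t\asymp\Sigma_t:=\frac{M_t^{a+d/2}}{\sqrt N}+\frac{M_t^{2\alpha+b}\log^4N}{N}.$$

Let $t^*$ be the first round with $M_t^{2s+2a+d}\ge C^2N$, where $C$ is the constant in (3). By (4) and $s>b$, for large $N$ we have $t^*\le t_N$ and $\Sigma_{t^*}\lesssim N^{-s/(2s+2a+d)}$.

For $t\ge t^*$, Theorem 1 gives $\|\hat\nu_t-\beta\|_0\le(1+2C_0)\Sigma_t$. Since $\Sigma_t$ increases, $t^*$ passes every comparison when $\kappa\ge\kappa_0$. Thus $\hat t\le t^*$, and
$$\|\hat\nu_{\hat t}-\beta\|_0\le\kappa\hat\Sigma_{t^*}+(1+2C_0)\Sigma_{t^*}.\qquad∎$$

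### 5.7 Proof of Proposition 2

Let $\mathcal E$ be the noise law and $M=\lceil N^{1/(2s+2a+d)}\rceil$. For signs $\iota_k$, put
$$\varphi_\iota=\epsilon M^{-s-d/2}\sum_{k\in(M,2M]^d}\iota_k\cos(2\pi k\cdot x),\qquad\beta_\iota=1+\varphi_\iota.$$
For small fixed $\epsilon$, Assumption 3 holds, and $\|\varphi_\iota\|_\infty\to0$.

If $n\le m$, keep $Q$ fixed. Only the data depend on $\iota$, and they have density $1+\mathcal E*\varphi_\iota$.

If $m<n$, use the response $\mathcal E(dy-x)-(\mathcal E*\varphi_\iota)(y)\,dy$, which is a probability kernel for large $N$. Its conditional expectation operator is $g\mapsto Kg-(Kg,\varphi_\iota)$, so Assumptions 2 and 4 hold with doubled constants. The data are now uniform for every $\iota$, and only the simulation depends on $\iota$.

In both cases, flipping one sign changes the law of the full sample by a Kullback–Leibler divergence of order at most $N\epsilon^2M^{-2s-2a-d}\lesssim\epsilon^2$. It changes $\beta_\iota$ by a squared distance of order $\epsilon^2M^{-2s-d}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a maximal mean squared error of order at least $M^{-2s}$.

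The family has diameter $O(M^{-s})$. Replacing $\hat\beta$ by its nearest member therefore turns this into the stated probability bound. ∎

## 6 Conclusion and Future Work

OmniFold with kernel logistic classifiers attains the minimax rate, although the response is unknown and the samples are reused. Its classifiers can remain regularized because both return zero at the true weights. The penalties then precondition the iteration without moving its fixed point.

The analysis needs bounds on structural constants to select $\lambda,\mu,\kappa$, and it uses polynomially many rounds. It does not cover regularity beyond $\alpha+2b$, ratios that vanish, or neural network classifiers. Whether stronger classifiers can reach the same rate in far fewer rounds remains open.
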